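\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\1}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dd}{\,d}

\title{Extended One-Liners for All Log-Concave Distributions\\ from the Moment Generating Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

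\begin{document}
\maketitle

\begin{abstract}
  We give a loop-free transformation of three independent uniforms that generates any log-concave
  law on $\R$ or $\Z$ exactly, from a fixed number of complex values of its moment generating
  function and first two derivatives. We also show that no bounded number of values of the
  characteristic function and the real moment generating function can do this.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many distributions are described more easily by a transform than by a density. The sum of $n$
independent uniforms has a density made of $n$ polynomial pieces, while its moment generating
function is $((e^z-1)/z)^n$. One would like an exact generator that, like the transform, is a single
formula whose length does not depend on the parameters.

Devroye~\cite{Devroye1996,Devroye2006} formalized such generators. Let $\mathcal F$ consist of
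arithmetic, rounding, absolute value, sign, $\exp$, $\log$, the trigonometric functions, and
$\arctan$. An \emph{extended one-liner} is a fixed finite sequence of operations from $\mathcal F$,
applied to independent uniforms, parameters, constants, and earlier results. It can branch, but it
cannot loop. A family is \emph{$k$-simple} if one extended one-liner with $k$ uniforms generates all
of its members.

Greaves~\cite{Greaves2026} recently proved that the gamma, Poisson, and binomial families are
3-simple. His constructions combine the acceptance-complement method with bounded nonnegative random
weights, which come from special integrals of Hankel and Mallows. Devroye~\cite{Devroye2026}
simplified the gamma generator and gave a loop-free method for every log-concave density, given a
mode and a black box for the normalized density. Neither paper uses a feature that the three families
share: their moment generating functions are elementary. We ask whether an explicit moment generating
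function is by itself enough for a one-liner. General-purpose generators based on transforms have a
long history \cite{Devroye1981,Devroye1986cf,BarabesiPratelli2014,BarabesiPratelli2015}, and they
include generators for sums in constant average time~\cite{Devroye1988}. These are rejection
methods, and their running times are unbounded random variables.

We show that the answer is yes for every log-concave law, continuous or discrete. Write
$M(z)=\E e^{zX}$ and $D=\{\theta\in\R:M(\theta)<\infty\}$. A \emph{call} at $z\in\mathbb C$ returns
$M(z),M'(z),M''(z)$ if $\re z\in D$, and otherwise reports that $\re z\notin D$.
Theorem~\ref{thm:main} gives an exact generator that uses three uniforms, and whose worst-case number
of calls and operations is an absolute constant. It is not told the density, the mode, or the
support, and no smoothness is assumed. Hence every log-concave family with an elementary moment
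generating function is 3-simple. This contains the Poisson and binomial theorems
of~\cite{Greaves2026} and the gamma theorem for shape at least one. It also covers the sum of $n$
independent copies of any such variable, with $n$ as a parameter. Theorem~\ref{thm:lower} shows that
the calls must leave both coordinate axes. With only the characteristic function and the real moment
generating function, log-concave laws on $L$ integers need order $L$ calls in the worst case, and no
finite number is enough for densities.

The construction has two main steps. We propose the saddlepoint rather than the variate, which avoids
root finding and makes one Cauchy envelope valid for the whole class. We then turn the inversion
integral, which need not converge absolutely, into an unbiased weight whose relative error is always
small. For this we locate the steep edges of the density with two real calls and cancel them with a
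quadratic factor.

Throughout, we treat two cases together:
\[
  \begin{aligned}
    \text{continuous:}\quad&\X=\R,&&\nu=\text{Lebesgue measure},&&\ell=0,\\
    \text{discrete:}\quad&\X=\Z,&&\nu=\text{counting measure},&&\ell=1.
  \end{aligned}
\]
The generator is told which case holds. The target $f$ is a log-concave density with respect to
$\nu$. In the continuous case we take $f$ upper semicontinuous. In the discrete case log-concavity
means that the support is an interval of integers and $f(k)^2\geq f(k-1)f(k+1)$. The letters $c$ and
$C$ denote positive absolute constants that may change at each occurrence.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Acceptance-Complement with Several Proposals}

We use the acceptance-complement method of Kronmal and Peterson~\cite{KronmalPeterson1981}, with the
random threshold of Greaves~\cite[Lemma~1]{Greaves2026}. The following form allows several dependent
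proposals and, as in~\cite{Greaves2026}, recycles the last uniform.

\begin{lemma}[Several proposals]\label{lem:ac}
  Let $r$ be a density with quantile function $G$, and let $0<\rho<1$. Let $(x_i,A_i)$ be finitely
  many random pairs with $A_i\geq0$ and $A=\sum_iA_i<1$. Suppose that, for every measurable $B$,
  \begin{equation}\label{eq:ac}
    \E\sum_iA_i\1_{\{x_i\in B\}}=\int_B(f-\rho r)\dd\nu .
  \end{equation}
  Let $U\sim\Unif(0,1)$ be independent of the pairs. If $U\leq A$, return $x_i$ for the first $i$
  with $U\leq\sum_{j\leq i}A_j$. Otherwise return $G((U-A)/(1-A))$. Then the output has density $f$.
\end{lemma}

\begin{proof}
  The first branch returns a point of $B$ with probability \eqref{eq:ac}. Taking $B=\X$ shows that
  the second branch has probability $\rho$. On that branch $(U-A)/(1-A)$ is uniform, so it
  contributes $\rho\int_Br\dd\nu$.
\end{proof}

\subsection{Log-Concave Laws and Their Tilts}

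Let $m$ and $\sigma^2$ be the mean and variance of $f$, and put $s=\sigma+\ell$. One call at $0$
gives $m$ and $\sigma$. If $\sigma=0$ we return $m$, so assume $\sigma>0$. We call $f$ \emph{narrow}
if $\ell=1$ and $\sigma<1/4$, and \emph{wide} otherwise. A wide law has $s\leq5\sigma$. We need the
following bounds, which are of a standard kind.

\begin{lemma}[Shape bounds]\label{lem:shape}
  Let $X\sim f$.
  \begin{enumerate}
    \item[(a)] For all $x\in\X$, $f(x)\leq(C/s)e^{-c|x-m|/s}$.
    \item[(b)] If $f$ is wide, there are $x_-,x_+\in\X$ with $x_-\leq m-c\sigma$ and
      $x_+\geq m+c\sigma$ such that $f\geq c/\sigma$ on $\X\cap[x_-,x_+]$. This set contains every
      $x\in\X$ with $|x-m|\leq\ell$.
    \item[(c)] If $f$ is narrow, the integer nearest to $m$ has mass at least $3/4$, every integer
      $x$ with $|x-m|\leq1$ has $f(x)\geq c\sigma^2$, and $\E|X-m|^3\leq C\sigma^2$.
  \end{enumerate}
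\end{lemma}

\begin{proof}
  See Appendix~\ref{app:shape}.
\end{proof}

For $\theta\in D$, put $K(\theta)=\log M(\theta)$ and
\[
  f_\theta(x)=e^{\theta x-K(\theta)}f(x),\qquad
  m_\theta=K'(\theta),\qquad \sigma_\theta^2=K''(\theta),\qquad s_\theta=\sigma_\theta+\ell .
\]
The tilt $f_\theta$ is log-concave with mean $m_\theta$ and variance $\sigma_\theta^2$. By
Lemma~\ref{lem:shape}(a) it has exponential tails, so the interval $D$ is open. A standard theorem on
exponential families with open parameter set then says that $\theta\mapsto m_\theta$ is a smooth
increasing bijection from $D$ onto the interior of the convex hull of the support of $f$
\cite[Chapters~8 and~9]{BarndorffNielsen1978}.

\subsection{Random Weights}
\label{sec:weights}

Fix $\theta\in D$ and $x\in\X$ with $|x-m_\theta|\leq\ell$. As in the saddlepoint method of
Daniels~\cite{Daniels1954}, we recover $f(x)$ from the tilt centered near $x$. Let
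$X_\theta\sim f_\theta$ and set
\[
  Y=\frac{X_\theta-x}{\sigma_\theta},\qquad
  g(y)=\sigma_\theta f_\theta(x+\sigma_\theta y),\qquad
  \delta=\frac{\ell}{\sigma_\theta},\qquad
  \tau=\frac\pi\delta\in(0,\infty].
\]
For a polynomial $R$ of degree at most two, write
\[
  \varphi_R(t)=\E[R(Y)e^{itY}].
\]
This is computed from the calls at $\theta$ and $\theta+it/\sigma_\theta$. Fourier inversion gives
\begin{equation}\label{eq:inversion}
  g(0)=\lim_{\lambda\to\infty}I(\lambda),\qquad
  I(\lambda)=\frac1\pi\int_0^{\min(\lambda,\tau)}\re\varphi_1(t)\dd t .
\end{equation}
In the continuous case this is the Dirichlet--Jordan theorem, since $g$ is integrable, of bounded
variation, and continuous at $0$.

If $g$ has a jump, then $\varphi_1$ is not integrable, so no choice of a sampling density for $t$
makes the plain estimator of \eqref{eq:inversion} bounded. Steep edges likewise rule out a bound that
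is uniform in $f$. Prony-type methods in Fourier reconstruction handle jumps with a polynomial that
vanishes at them~\cite{Eckhoff1993}. We use a quadratic that depends on the frequency, and read its
roots from two real tilts.

For $0<\lambda<\tau$, put $\mu=\sqrt\lambda$ and
\begin{equation}\label{eq:edges}
  b_\pm=\frac{\E[Ye^{\pm\mu Y}]}{\E e^{\pm\mu Y}},\qquad
  P(y)=\Bigl(1-\frac y{b_+}\Bigr)\Bigl(1-\frac y{b_-}\Bigr),\qquad
  Q(y)=\frac{1-P(y)}y,
\end{equation}
with $1/b_\pm=0$ when $\E e^{\pm\mu Y}=\infty$. This takes two more calls, at
$\theta\pm\mu/\sigma_\theta$. With $\lambda'=\min(4\lambda,\tau)$ and $0\leq v\leq1$, define
\[
  H(\lambda,v)=\frac1\pi\re\Bigl[(\lambda'-\lambda)\,\varphi_P\bigl(\lambda+(\lambda'-\lambda)v\bigr)
  -i\bigl\{\varphi_Q(\lambda')-\varphi_Q(\lambda)\bigr\}\Bigr].
\]
For $\lambda\geq\tau$, set $H(\lambda,v)=0$.

\begin{lemma}[Edge cancellation]\label{lem:edge}
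  There is an absolute constant $T_0\geq1$ such that, for $\lambda\geq T_0$, the function
  $H(\lambda,\cdot)$ is well defined and
  \[
    \int_0^1H(\lambda,v)\dd v=I(4\lambda)-I(\lambda),\qquad |H(\lambda,v)|\leq C\lambda^{-1/2}.
  \]
\end{lemma}

\begin{proof}
  See Appendix~\ref{app:edge}.
\end{proof}

We estimate the low frequencies by a randomly shifted Riemann sum~\cite{CranleyPatterson1976}. For
the high frequencies we use one randomly chosen block, as in the single-term estimator of Rhee and
Glynn~\cite{RheeGlynn2015}. Fix $T\geq T_0$ and an integer $N_1\geq2$. For $0<v<1$, put
$\lambda_0=\min(T,\tau)$, $J=\lfloor-\log_2v\rfloor$, and
\[
  W_{\rm lo}(v)=\frac{\lambda_0}{\pi N_1}\sum_{j=0}^{N_1-1}
  \re\varphi_1\Bigl(\frac{2\lambda_0(j+v)}{N_1}-\lambda_0\Bigr),\qquad
  W_{\rm hi}(v)=2^{J+1}H\bigl(4^JT,\;2^{J+1}v-1\bigr).
\]
The weight is
\begin{equation}\label{eq:weight}
  \widehat f(\theta,x;v)=\frac{e^{K(\theta)-\theta x}}{\sigma_\theta}
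  \bigl\{W_{\rm lo}(v)+W_{\rm hi}(v)\bigr\},
\end{equation}
and it takes at most $N_1+6$ calls.

\begin{lemma}[Transform weight]\label{lem:weight}
  For every $\varepsilon>0$ there are $T$ and $N_1$, depending only on $\varepsilon$, such that
  \[
    \int_0^1\widehat f(\theta,x;v)\dd v=f(x),\qquad
    |\widehat f(\theta,x;v)-f(x)|\leq\varepsilon f(x)\quad(0<v<1),
  \]
  for every log-concave $f$, every $\theta\in D$, and every $x\in\X$ with $|x-m_\theta|\leq\ell$.
\end{lemma}

\begin{proof}
  See Appendix~\ref{app:weight}.
\end{proof}

\section{Log-Concave Extended One-Liner}
\label{sec:main}

To use Lemma~\ref{lem:weight} at a given $x$, we would have to solve $m_\theta\approx x$. We
therefore propose $\theta$ and compute the variate from it. For $\theta\in D$, let
\[
  x(\theta)=
  \begin{cases}
    m_\theta,&\ell=0,\\
    \lceil m_\theta\rceil,&\ell=1,\ \theta\geq0,\\
    \lfloor m_\theta\rfloor,&\ell=1,\ \theta<0.
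  \end{cases}
\]
This function is nondecreasing. If $u\geq0$ vanishes outside the support of $f$, then
\begin{equation}\label{eq:partition}
  \int u\dd\nu=\int_Du(x(\theta))\,\sigma_\theta^2\dd\theta
  +\ell\sum_{k\in\Z}u(k)(1-|k-m|)_+ .
\end{equation}
To see this, substitute $y=m_\theta$, so that $dy=\sigma_\theta^2\dd\theta$. In the discrete case,
the values $y$ that are rounded to a support point $k$ form an interval of length $\min(1,|k-m|)$,
and the last term supplies the rest.

Our proposal for $\theta$ is the Cauchy density
\[
  q(\theta)=\frac{s}{\pi(1+s^2\theta^2)}.
\]

\begin{lemma}[Cauchy envelope]\label{lem:envelope}
  For every $\theta\in D$,
  \[
    f(x(\theta))K''(\theta)\leq Cq(\theta),\qquad f(x(\theta))|K'''(\theta)|\leq Csq(\theta).
  \]
\end{lemma}

\begin{proof}
  See Appendix~\ref{app:envelope}.
\end{proof}

The constant in this envelope may be too large for a single proposal, so we stratify. Fix an integer
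$N_2\geq1$, let $U_1\sim\Unif(0,1)$, and define \emph{nodes} $(\theta_i,x_i,\omega_i)$ by
\begin{equation}\label{eq:nodes}
  \theta_i=\frac1s\tan\Bigl(\frac{\pi(i+U_1)}{N_2}-\frac\pi2\Bigr),\qquad
  x_i=x(\theta_i),\qquad
  \omega_i=\frac{\sigma_{\theta_i}^2}{N_2\,q(\theta_i)},\qquad 0\leq i<N_2 .
\end{equation}
A node with $\theta_i\notin D$ is replaced by $(0,x(0),0)$. In the discrete case we add the two nodes
\begin{equation}\label{eq:extra}
  (0,\;k,\;1-|k-m|),\qquad k=\lfloor m\rfloor,\ \lfloor m\rfloor+1 .
\end{equation}
Every node satisfies $|x_i-m_{\theta_i}|\leq\ell$. Write $S(u)=\sum_i\omega_iu(x_i)$.

\begin{lemma}[Random quadrature]\label{lem:quadrature}
  If $0\leq u\leq f$, then $\E S(u)=\int u\dd\nu$. If $u$ is also unimodal, then for every value of
  $U_1$,
  \[
    \Bigl|S(u)-\int u\dd\nu\Bigr|\leq CN_2^{-1/3}.
  \]
\end{lemma}

\begin{proof}
  See Appendix~\ref{app:quadrature}.
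\end{proof}

It remains to choose the complement. Let $\kappa\in(0,1]$ be an absolute constant for which
Lemma~\ref{lem:shape}(b) holds with $c=\kappa$. For $0<v<1$, put
\[
  G(v)=
  \begin{cases}
    m+\kappa\sigma(2v-1),&\ell=0,\\[1mm]
    \lfloor m+\tfrac12\rfloor-\lfloor\kappa\sigma\rfloor
    +\bigl\lfloor(2\lfloor\kappa\sigma\rfloor+1)v\bigr\rfloor,&\ell=1.
  \end{cases}
\]
This is the quantile function of a uniform density $r$ on an interval of $\X$. If $f$ is wide, that
interval lies in $[x_-,x_+]$ and $r\leq1/(\kappa\sigma)$, so $\kappa^2r\leq f$. If $f$ is narrow, $r$
is the point mass at the integer nearest to $m$, so $3r/4\leq f$. In both cases,
\begin{equation}\label{eq:floor}
  2\rho r\leq f,\qquad\text{where }\rho=\kappa^2/4 .
\end{equation}
Set $\varepsilon=\rho/5$. Take $T$ and $N_1$ from Lemma~\ref{lem:weight}, and take $N_2$ so large
that the error in Lemma~\ref{lem:quadrature} is at most $\varepsilon$. All of these are absolute
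constants.

\begin{algorithm}[H]
  \caption{Log-concave sampler}
  \label{alg:main}
  \begin{algorithmic}[1]
    \Require $\ell\in\{0,1\}$ and calls to the moment generating function of a log-concave law
    \State $U_1,U_2,U_3\overset{\mathrm{i.i.d.}}{\sim}\Unif(0,1)$
    \State $m\gets K'(0)$, $\sigma\gets\sqrt{K''(0)}$, $s\gets\sigma+\ell$
    \State \textbf{if} $\sigma=0$ \textbf{then return} $m$
    \State form the nodes $(\theta_i,x_i,\omega_i)$ from $U_1$ by \eqref{eq:nodes} and
      \eqref{eq:extra}
      \Comment{At most $N_2+2$ nodes}
    \State $A_i\gets\omega_i\{\widehat f(\theta_i,x_i;U_2)-\rho r(x_i)\}$ for each node,
      $A\gets\sum_iA_i$
    \State \textbf{if} $U_3\leq A$ \textbf{then return} $x_i$ for the first $i$ with
      $U_3\leq\sum_{j\leq i}A_j$
    \State \textbf{return} $G((U_3-A)/(1-A))$
  \end{algorithmic}
\end{algorithm}

\begin{theorem}[Log-concave laws]\label{thm:main}
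  For every log-concave law on $\R$ or $\Z$, Algorithm~\ref{alg:main} returns a variate with exactly
  that law. It uses three uniforms and a fixed sequence of calls and operations from $\mathcal F$,
  whose length is an absolute constant.
\end{theorem}

\begin{proof}
  We check the hypotheses of Lemma~\ref{lem:ac}. By Lemma~\ref{lem:weight} and \eqref{eq:floor},
  \[
    \widehat f(\theta_i,x_i;U_2)\geq f(x_i)/2\geq\rho r(x_i),
  \]
  so $A_i\geq0$. Both $f$ and $\rho r$ are unimodal and at most $f$. Hence
  Lemmas~\ref{lem:weight} and~\ref{lem:quadrature} give
  \[
    A\leq(1+\varepsilon)S(f)-S(\rho r)
    \leq(1+\varepsilon)^2-\rho+\varepsilon\leq1+4\varepsilon-\rho<1 .
  \]
  Averaging first over $U_2$ and then over $U_1$, we obtain
  \[
    \E\sum_iA_i\1_{\{x_i\in B\}}=\E S\bigl((f-\rho r)\1_B\bigr)=\int_B(f-\rho r)\dd\nu .
  \]
  Thus the output has density $f$. Every sum and search in the algorithm has at most
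  $\max(N_1,N_2+2)$ terms, and can be written out.
\end{proof}

Say that a family has an \emph{elementary} moment generating function if a call can be computed from
$\re z$, $\im z$, and the parameters by a fixed sequence of operations from $\mathcal F$.

\begin{corollary}\label{cor:simple}
  Every family of log-concave laws on $\R$, or on $\Z$, with an elementary moment generating function
  is 3-simple. So is the family of all $n$-fold convolutions of its members, with $n\geq1$ as an
  additional parameter.
\end{corollary}

\begin{proof}
  Substitute the formula for a call into Algorithm~\ref{alg:main}. Convolution preserves
  log-concavity in both cases. A call to $M^n$ is obtained from one call to $M$ by taking powers in
  polar form, with a separate branch when $M(z)=0$.
\end{proof}

For example, the following families are 3-simple.
\[
  \renewcommand{\arraystretch}{1.3}
  \begin{array}{lll}
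    \text{Family}&M(z)&D\\ \hline
    \text{Gamma},\ a\geq1&(1-z)^{-a}&(-\infty,1)\\
    \text{Poisson}&\exp\{\lambda(e^z-1)\}&\R\\
    \text{Binomial}&(1-p+pe^z)^n&\R\\
    \text{Negative binomial},\ a\geq1&\{(1-p)/(1-pe^z)\}^a&(-\infty,-\log p)\\
    \text{Skellam}&\exp\{\lambda_1(e^z-1)+\lambda_2(e^{-z}-1)\}&\R\\
    \text{Sum of $n$ uniforms}&\{(e^z-1)/z\}^n&\R\\
    \text{Sum of $n$ dice with $k$ faces}&\{(e^{kz}-1)/(k(1-e^{-z}))\}^n&\R\\
    \text{Sum of $n$ logistics}&(\pi z/\sin\pi z)^n&(-1,1)\\
    \text{P\'olya--gamma},\ a\geq1&\{\cosh(\gamma/2)/\cosh\sqrt{\gamma^2/4-z/2}\}^a
      &(-\infty,(\pi^2+\gamma^2)/2)
  \end{array}
\]
Removable singularities are handled by branching. The last law is a convergent sum of independent
scaled gamma variables of shape $a$~\cite{PolsonScottWindle2013}, and hence log-concave. Its power is
computed from $\log\cosh w=w+\log(1+e^{-2w})-\log2$ with $\re w\geq0$.

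\section{Necessity of Complex Arguments}
\label{sec:lower}

Algorithm~\ref{alg:main} calls $M$ on vertical lines through random saddlepoints. We now show that
the real and imaginary axes are not enough, even if the whole left half-plane is added. An
\emph{$n$-call generator} makes at most $n$ calls. Its arguments and its output may be arbitrary
measurable functions of the earlier answers and of an independent random seed. We call it
\emph{restricted} if every argument satisfies $\re z\leq0$ or $\im z=0$.

The idea is that a rapid oscillation in the tail of $f$ affects restricted calls in the same way as a
much smaller perturbation. For a polynomial, let $\|\cdot\|_1$ denote the sum of the absolute values
of its coefficients.

\begin{lemma}[Interpolation]\label{lem:interpolation}
  Suppose that each of $w_1,\ldots,w_d\in\mathbb C$ is positive or has modulus at most $1/3$. Then
  there is a polynomial $R$ of degree at most $L$ such that $\prod_i(w-w_i)$ divides $(1-w)^L-R(w)$
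  and
  \[
    \|R\|_1\leq(4/3)^L\,\Sigma_d,\qquad\text{where }\Sigma_d=\sum_{j<d}\binom Lj2^j .
  \]
\end{lemma}

\begin{proof}
  Write $1-w=\xi_i+\zeta_i$, where
  \[
    (\xi_i,\zeta_i)=
    \begin{cases}
      (w_i-w,\ 1-w_i),&|w_i|\leq1,\\
      (1-w/w_i,\ (1/w_i-1)w),&w_i>1.
    \end{cases}
  \]
  Then $\xi_i$ vanishes at $w_i$, $\|\xi_i\|_1\leq2$, and $\|\zeta_i\|_1\leq4/3$. Expand $(1-w)^L$
  one factor at a time. In a term that so far contains $\xi_1,\ldots,\xi_j$ with $j<d$, split the
  next factor as $\xi_{j+1}+\zeta_{j+1}$. Stop expanding a term once it contains $\xi_1\cdots\xi_d$,
  since it is then divisible by $\prod_i(w-w_i)$. Let $R$ be the sum of the other terms. For each
  $j<d$ there are $\binom Lj$ of these with exactly $j$ factors $\xi_i$, and each has norm at most
  $2^j(4/3)^L$.
\end{proof}

\begin{theorem}[Restricted calls]\label{thm:lower}
  Let $L$ be a sufficiently large even integer, and let $\X=\R$ or $\X=\Z$. If a restricted $n$-call
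  generator is exact for every log-concave density on $\X$ supported in $[-1,L+2]$, then $n\geq cL$.
  In particular, for no $n$ is a restricted $n$-call generator exact for all log-concave laws on
  $\X$.
\end{theorem}

\begin{proof}
  Let $\psi$ be a fixed smooth density supported in $(-1/2,1/2)$ if $\X=\R$, and the point mass at
  $0$ if $\X=\Z$. For $a\in\R^{L+1}$, put $P_a(w)=\sum_{j=0}^La_jw^j$ and write
  $(3w-1)P_a(w)=\sum_{k=0}^{L+1}\alpha_kw^k$. Define
  \[
    f_a(x)=\frac{3^{-x}}Z\Bigl\{e^{-x^2/L^2}+\sum_k\alpha_k\psi(x-k)\Bigr\},
    \qquad x\in\X\cap[-1,L+2],
  \]
  where $Z\in[c,C]$ makes the total mass one at $a=0$. The transform of $f_a$ is
  \begin{equation}\label{eq:perturbed}
    M_a(z)=M_0(z)+\frac{\beta(z)}Z(3w-1)P_a(w),\qquad
    w=\frac{e^z}3,\quad\beta(z)=\int e^{zy}3^{-y}\psi(y)\,\nu(dy).
  \end{equation}
  In particular $M_a(0)=1$. Suppose $\max_j|a_j|\leq\eta$ with $\eta$ small. Then $f_a$ is positive
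  on $\X\cap[-1,L+2]$, and the second derivative, or second difference, of $\log f_a$ there is
  $-2/L^2+O(\eta)$. So for a suitable $\eta=c/L^2$, every such $f_a$ is a log-concave density.

  Let $k=L/2+1$, and let $p(a)$ be the mass that $f_a$ gives to $(k-1/2,k+1/2)$. This is an affine
  function of $a$. Let $v$ be the coefficient vector of $(1-w)^L$. The coefficient of $w^k$ in
  $(3w-1)(1-w)^L$ has absolute value $3\binom L{k-1}+\binom Lk$. Hence, on $[-\eta,\eta]^{L+1}$,
  \begin{equation}\label{eq:signal}
    p(a)\leq C3^{-L/2},\qquad|\partial_vp|\geq c\,3^{-L/2}2^L/L .
  \end{equation}

  We bound $\partial_vp$ from above by integrating by parts against a prior, as in the van Trees
  inequality~\cite{GillLevit1995}. Let the $a_j$ be independent with density
  $\eta^{-1}\cos^2(\pi a_j/(2\eta))$ on $[-\eta,\eta]$. Their joint density $\Pi$ is continuously
  differentiable with compact support, and $\Xi=\nabla\Pi(a)/\Pi(a)$ satisfies
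  $\E|\Xi|^2=(L+1)\pi^2/\eta^2\leq CL^5$. Let $\Phi$ be the indicator that the generator, run on
  $f_a$, returns a point of $(k-1/2,k+1/2)$. Exactness gives $\E[\Phi\mid a]=p(a)$, so
  \[
    \partial_vp=-\int p\,\partial_v\Pi\dd a=-\E[\Phi\langle v,\Xi\rangle].
  \]

  By \eqref{eq:perturbed}, the answer to a call is determined by $P_a(w),P_a'(w),P_a''(w)$, where $w$
  is positive or $|w|\leq1/3$. We may assume that these three values are revealed. They amount to at
  most six real linear functionals of $a$. Given the seed and all the answers, $a$ has density
  proportional to $\Pi$ on the affine subspace $\mathcal A$ consistent with the answers. This follows
  from Fubini's theorem by induction on the calls, because each argument is fixed once the seed and
  the earlier answers are given.

  Let $v^\perp$ be the component of $v$ orthogonal to $\mathcal A$. The derivative of $\Pi$ in a
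  direction parallel to $\mathcal A$ integrates to zero over $\mathcal A$, and $\Phi$ is determined
  by the seed and the answers. Therefore
  $\E[\Phi\langle v,\Xi\rangle]=\E[\Phi\langle v^\perp,\Xi\rangle]$.

  Apply Lemma~\ref{lem:interpolation} to the queried points $w$ and their conjugates, each repeated
  three times, so that $d\leq6n$. The divisor is a real polynomial, so we may replace the
  coefficients of $R$ by their real parts. The coefficient vector of $(1-w)^L-R$ is then parallel to
  $\mathcal A$, which gives $|v^\perp|\leq\|R\|_1\leq(4/3)^L\Sigma_{6n}$. By the Cauchy--Schwarz
  inequality and \eqref{eq:signal},
  \[
    c\,3^{-L/2}2^L/L\leq(4/3)^L\,\Sigma_{6n}\,(\E\Phi)^{1/2}(\E|\Xi|^2)^{1/2}
    \leq C(4/3)^L\,\Sigma_{6n}\,3^{-L/4}L^{5/2}.
  \]
  Thus $\Sigma_{6n}\geq cL^{-7/2}(27/16)^{L/4}$. On the other hand, if $6n\leq\gamma L$ with
  $0<\gamma<1$, then $\Sigma_{6n}\leq(2e/\gamma)^{\gamma L}$. Since $(2e/\gamma)^\gamma\to1$ as
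  $\gamma\downarrow0$, these bounds are incompatible for a small absolute $\gamma$ and large $L$.
\end{proof}

\begin{remark}
  For $\X=\Z$ the order $L$ is attained, because $L+4$ calls at distinct real points determine the
  mass function through a Vandermonde system.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For a log-concave family, an elementary moment generating function is enough for a three-uniform
extended one-liner, and no special integral identity is needed. A generator for the whole class must
use the transform away from the real and imaginary axes. Like the results of~\cite{Greaves2026}, ours
assume exact real arithmetic. We have not computed the constants $T$, $N_1$, and $N_2$, and the
values implied by the proofs are large, so Algorithm~\ref{alg:main} is not meant to compete with
tailored generators. It would be useful to find small constants, and to know whether an analogue
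holds for log-concave laws in the plane.

\appendix

\section{Shape Bounds}\label{app:shape}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
  (a) Let $x^*$ be a mode and $w=1/f(x^*)$, so that $w\geq\ell$. Put $d=ew$ in the continuous case
  and $d=\lceil ew\rceil$ in the discrete case. Then $d\leq4w$, and unimodality gives
  $f(x^*\pm d)\leq1/d\leq f(x^*)/e$. By log-concavity,
  \[
    f(x)\leq(e/w)\,e^{-|x-x^*|/(4w)},\qquad x\in\X .
  \]
  Hence $\E(X-x^*)^2\leq Cw^2$, so $|m-x^*|\leq Cw$ and $s\leq Cw$. Chebyshev's inequality gives
  $3/4\leq\Pp(|X-m|\leq2\sigma)\leq(4\sigma+\ell)/w$, so $w\leq Cs$. This proves (a).

  (b) Since $s\leq5\sigma$, part (a) gives $\E(X-m)^4\leq C\sigma^4$. By H\"older's inequality,
  \[
    \E(X-m)_+=\tfrac12\E|X-m|\geq c_1\sigma
  \]
  for an absolute $c_1>0$. The events $X-m\leq c_1\sigma/4$ and $X-m>4\sigma/c_1$ each contribute at
  most $c_1\sigma/4$ to this expectation. The interval between them therefore has probability at
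  least $c_1^2/8$. Its $\nu$-measure is at most $C\sigma$, so it contains a point $x_+\in\X$ with
  $f(x_+)\geq c/\sigma$. We find $x_-$ in the same way, and unimodality gives the bound between them.
  In the discrete case $x_-<m<x_+$ are integers, so $[x_-,x_+]$ contains all integers within
  distance $1$ of $m$.

  (c) We have $\Pp(|X-m|\geq1/2)\leq4\sigma^2<1/4$. So the nearest integer $j$ has $|j-m|<1/2$ and
  $f(j)>3/4$. Put $\alpha_\pm=f(j\pm1)/f(j)\leq1/3$. Log-concavity gives $f(j\pm k)\leq\alpha_\pm^k$
  for $k\geq1$, and hence
  \[
    c(\alpha_++\alpha_-)\leq\sigma^2\leq\E(X-j)^2\leq\E|X-j|^3\leq C(\alpha_++\alpha_-).
  \]
  Thus $\E|X-m|^3\leq8\E|X-j|^3\leq C\sigma^2$. If $|j+1-m|\leq1$, then $m\geq j$, so
  \[
    f(j-1)\leq\E(j-X)_+\leq\E(X-j)_+\leq C\alpha_+ .
  \]
  It follows that $\sigma^2\leq C\alpha_+\leq Cf(j+1)$. The point $j-1$ is treated symmetrically.
\end{proof}

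\section{Random Weight Proofs}

\subsection{Edge Cancellation}\label{app:edge}

Assume $T_0\leq\lambda<\tau$, where $T_0$ is a sufficiently large absolute constant, and let
$\lambda\leq t\leq\lambda'$. The function $g$ is the density of $Y$ with respect to $\nu_\delta$,
which is Lebesgue measure if $\delta=0$ and $\delta$ times counting measure on $\delta\Z$ otherwise.
In the discrete case, statements about $g$ refer to points of $\delta\Z$. Since $\delta<\pi/\mu^2$, we
may assume that $\mu\delta\leq1/2$, and that $f_\theta$ is wide with
$|x-m_\theta|\leq\pi\sigma_\theta/T_0$. Lemma~\ref{lem:shape} then gives
\begin{equation}\label{eq:g}
  g(y)\leq Ce^{-c|y|},\qquad g\geq c\ \text{ on }[-c,c].
\end{equation}

Write $\mathcal T[u]=\int u(y)e^{ity}\,\nu_\delta(dy)$. Since $t\delta\leq\pi$, every bounded
interval $E$ satisfies $|\mathcal T[\1_E]|\leq\pi/t$. A real polynomial $R$ of degree at most two has
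at most two monotone pieces, so integration or summation by parts gives
$|\mathcal T[R\1_E]|\leq(C/t)\sup_E|R|$. Now let $u\geq0$ be unimodal, and let $E_v$ be the convex
hull of $\{u>v\}$. Integrating over the level sets gives
\begin{equation}\label{eq:layers}
  |\mathcal T[Ru]|\leq\frac Ct\int_0^{\sup u}\sup_{E_v}|R|\dd v .
\end{equation}
In particular, if $u(y)\leq Ce^{-c|y|}$ and the coefficients of $R$ are bounded by $C$, then
\begin{equation}\label{eq:basic}
  |\mathcal T[Ru]|\leq C/t .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
  The case $\lambda\geq\tau$ is immediate, so we use the setting above. If $\E e^{\mu Y}<\infty$,
  convexity of the cumulant function and \eqref{eq:g} give
  \[
    b_+\geq\mu^{-1}\log\E e^{\mu Y}\geq c-C/\mu\geq c/2 .
  \]
  The same argument applies to $-b_-$. Thus $P$ and $Q$ are well defined, and their coefficients are
  bounded by $C$. From $1=P(y)+yQ(y)$ we get $\varphi_1=\varphi_P-i\varphi_Q'$, and integrating over
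  $[\lambda,\lambda']$ gives the stated identity. By \eqref{eq:basic}, $|\varphi_Q(t)|\leq C/\lambda$.
  It remains to prove that
  \begin{equation}\label{eq:key}
    |\varphi_P(t)|=|\mathcal T[Pg]|\leq C\lambda^{-3/2}.
  \end{equation}

  \emph{Removing the steep parts.} The function $g(y)e^{2\mu y}$ is log-concave, upper
  semicontinuous, and tends to $0$ at $-\infty$. If it is nondecreasing, put $y_+=\infty$. Otherwise
  it attains its maximum, and we let $y_+$ be a maximizer. Define $y_-\geq-\infty$ symmetrically from
  $g(y)e^{-2\mu y}$. Then $y_-\leq y_+$, and on $[y_-,y_+]$ the function $\log g$ is finite with
  slopes in $[-2\mu,2\mu]$. Let
  \[
    \widetilde g(y)=
    \begin{cases}
      g(y_-)e^{-2\mu(y_--y)},&y<y_-,\\
      g(y),&y_-\leq y\leq y_+,\\
      g(y_+)e^{-2\mu(y-y_+)},&y>y_+.
    \end{cases}
  \]
  Then $\log\widetilde g$ is concave with all slopes in $[-2\mu,2\mu]$, and
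  $\widetilde g(y)\leq Ce^{-c|y|}$.

  Let $\Delta u(y)=\{u(y+\delta)-u(y)\}/\delta$, read as the right derivative if $\delta=0$. The
  function $\chi=\Delta\widetilde g/\widetilde g$ is nonincreasing with $|\chi|\leq4\mu$, and
  \[
    \Delta(P\widetilde g)=P(\cdot+\delta)\,\chi\,\widetilde g+(\Delta P)\,\widetilde g,
    \qquad
    \chi=-4\mu+\int_{-4\mu}^{4\mu}\1_{\{\chi>v\}}\dd v .
  \]
  Each $\widetilde g\1_{\{\chi>v\}}$ is unimodal, so \eqref{eq:basic} gives
  $|\mathcal T[\Delta(P\widetilde g)]|\leq C\mu/t$. Applying $\Delta$ multiplies $\mathcal T$ by
  $(e^{-it\delta}-1)/\delta$, or by $-it$ if $\delta=0$. This factor has modulus at least $2t/\pi$.
  Hence
  \begin{equation}\label{eq:smooth}
    |\mathcal T[P\widetilde g]|\leq C\mu/t^2\leq C\lambda^{-3/2}.
  \end{equation}

  \emph{Locating an edge.} Suppose $y_+<\infty$, and put $\gamma=g(y_+)>0$. On $(y_+,\infty)$, both
  $g$ and $\widetilde g$ are nonincreasing and at most $\gamma e^{-2\mu(y-y_+)}$. In particular
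  $\E e^{\mu Y}<\infty$, and
  \[
    b_+-y_+=\frac{\int(y-y_+)e^{\mu(y-y_+)}g(y)\,\nu_\delta(dy)}
    {\int e^{\mu(y-y_+)}g(y)\,\nu_\delta(dy)} .
  \]
  Using the last bound on $g$ to the right of $y_+$, and \eqref{eq:g} at and to the left of $y_+$, we
  get
  \[
    e^{\mu(y-y_+)}g(y)\leq Ce^{-c|y_+|}e^{-\mu|y-y_+|/2}.
  \]
  So the numerator has absolute value at most $Ce^{-c|y_+|}/\mu^2$. By unimodality and \eqref{eq:g},
  $g\geq c\gamma$ between $y_+$ and each point of $[-c,c]$. Since $\mu$ is large, this range contains
  an interval of length $1/\mu$ with endpoint $y_+$. So the denominator is at least $c\gamma/\mu$.
  Together with $\gamma\leq Ce^{-c|y_+|}$, this yields
  \begin{equation}\label{eq:locate}
    \gamma\bigl(|b_+-y_+|+1/\mu\bigr)\leq Ce^{-c|y_+|}/\mu .
  \end{equation}

  \emph{Cancelling the edge.} For $\zeta\geq0$,
  \[
    |P(y_++\zeta)|\leq C(|b_+-y_+|+\zeta)(1+|y_+|+\zeta).
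  \]
  Let $u$ be either $g\1_{(y_+,\infty)}$ or $\widetilde g\1_{(y_+,\infty)}$. Its level set at height
  $v\in(0,\gamma)$ lies in $[y_+,\,y_++\log(\gamma/v)/(2\mu)]$. By \eqref{eq:layers} and
  \eqref{eq:locate},
  \[
    |\mathcal T[Pu]|\leq\frac Ct\,\gamma\bigl(|b_+-y_+|+1/\mu\bigr)(1+|y_+|)
    \leq\frac C{t\mu}\leq C\lambda^{-3/2}.
  \]
  The same argument applies to the left of $y_-$ when $y_-$ is finite. As $g=\widetilde g$ on
  $[y_-,y_+]$, we conclude that $|\mathcal T[P(g-\widetilde g)]|\leq C\lambda^{-3/2}$. With
  \eqref{eq:smooth}, this proves \eqref{eq:key}.
\end{proof}

\subsection{Transform Weight}\label{app:weight}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
  Since $f(x)=e^{K(\theta)-\theta x}g(0)/\sigma_\theta$, it is enough to compare
  $W=W_{\rm lo}+W_{\rm hi}$ with $g(0)$. Let $V\sim\Unif(0,1)$. Then $\E W_{\rm lo}(V)=I(T)$. Also
  $\Pp(J=j)=2^{-j-1}$, and $2^{J+1}V-1$ is uniform given $J$. Lemma~\ref{lem:edge} and
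  \eqref{eq:inversion} give
  \[
    |W_{\rm hi}|\leq CT^{-1/2},\qquad
    \E W_{\rm hi}(V)=\sum_{j\geq0}\{I(4^{j+1}T)-I(4^jT)\}=g(0)-I(T).
  \]
  This proves unbiasedness, and also $|g(0)-I(T)|\leq CT^{-1/2}$.

  Suppose $f_\theta$ is wide. Then $|\varphi_1'|\leq\E|Y|\leq5$, so the Riemann sum $W_{\rm lo}(v)$
  is within $CT^2/N_1$ of $I(T)$. Lemma~\ref{lem:shape}(b) gives $g(0)\geq c$. Thus
  \[
    |W(v)-g(0)|\leq C(T^{-1/2}+T^2/N_1)\,g(0).
  \]

  Suppose $f_\theta$ is narrow. Then $\tau=\pi\sigma_\theta<1\leq T$, so $W_{\rm hi}=0$ and
  $\lambda_0=\pi\sigma_\theta$. Summing over the $N_1$th roots of unity gives
  \[
    \frac{W(v)}{\sigma_\theta}=\sum_{k\in\Z}f_\theta(x+kN_1)\cos(2\pi kv-\pi kN_1).
  \]
  The term $k=0$ is $f_\theta(x)=g(0)/\sigma_\theta$. By Chebyshev's inequality and
  Lemma~\ref{lem:shape}(c), the other terms have total absolute value at most
  \[
    \Pp(|X_\theta-m_\theta|\geq N_1-1)\leq\frac{\sigma_\theta^2}{(N_1-1)^2}
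    \leq\frac{Cf_\theta(x)}{N_1^2}.
  \]
  Choosing first $T$ and then $N_1$ large makes the relative error at most $\varepsilon$ in both
  cases.
\end{proof}

\section{Envelope Proofs}

\subsection{Cauchy Envelope}\label{app:envelope}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
  Put $x=x(\theta)$ and $h(\theta)=f(x)\sigma_\theta^2$. We first show that
  \begin{equation}\label{eq:h}
    h(\theta)\leq\frac Cs\,s_\theta^2\,e^{-c|\theta|s_\theta}.
  \end{equation}
  The two signs of $\theta$ are symmetric, so let $\theta\geq0$, and hence $x\geq m_\theta$. For any
  $x'$ with $f(x')>0$, Lemma~\ref{lem:shape}(a) gives
  \[
    f(x)=f(x')\,\frac{f_\theta(x)}{f_\theta(x')}\,e^{-\theta(x-x')}
    \leq\frac Cs\,\frac{f_\theta(x)}{f_\theta(x')}\,e^{-\theta(x-x')}.
  \]
  If $f_\theta$ is wide, let $x'$ be its point $x_-$ from Lemma~\ref{lem:shape}(b). Then the ratio is
  at most $C$ and $x-x'\geq cs_\theta$. If $f_\theta$ is narrow, let $x'=x-1$, which is within
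  distance $1$ of $m_\theta$. Then the ratio is at most $C/\sigma_\theta^2$ by
  Lemma~\ref{lem:shape}(c), and $1\leq s_\theta\leq5/4$. In both cases \eqref{eq:h} follows.

  By Lemma~\ref{lem:shape}(a) and (c),
  $|K'''(\theta)|\leq\E|X_\theta-m_\theta|^3\leq Cs_\theta\sigma_\theta^2$. It therefore suffices to
  prove
  \[
    h(\theta)s_\theta^j\leq Cs^jq(\theta),\qquad j=0,1 .
  \]
  Let $c_0$ be half the constant in the exponent of Lemma~\ref{lem:shape}(a). If
  $|\theta|\geq c_0/s$, then \eqref{eq:h} and maximization over $s_\theta$ give
  \[
    h(\theta)s_\theta^j\leq\frac C{s|\theta|^{2+j}}\leq Cs^jq(\theta).
  \]
  If $|\theta|<c_0/s$, then
  \[
    \sigma_\theta^2\leq\E(X_\theta-m)^2
    =\frac{\E[(X-m)^2e^{\theta(X-m)}]}{\E e^{\theta(X-m)}}\leq Cs^2,
  \]
  using Lemma~\ref{lem:shape}(a) in the numerator and Jensen's inequality in the denominator. Hence
  $s_\theta\leq Cs$, and \eqref{eq:h} gives $h(\theta)s_\theta^j\leq Cs^{1+j}\leq Cs^jq(\theta)$.
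\end{proof}

\subsection{Random Quadrature}\label{app:quadrature}

\begin{proof}[Proof of Lemma~\ref{lem:quadrature}]
  Put $F(\theta)=u(x(\theta))$. Let $h_u=FK''$ on $D$ and $h_u=0$ elsewhere. For $0<p<1$, let
  $\Psi(p)$ be the value of $h_u/q$ at the Cauchy quantile $\theta=s^{-1}\tan(\pi p-\pi/2)$, so that
  $\int_0^1\Psi=\int h_u$. The nodes \eqref{eq:extra} contribute exactly the last term of
  \eqref{eq:partition}. Therefore
  \begin{equation}\label{eq:riemann}
    S(u)-\int u\dd\nu=\frac1{N_2}\sum_{i=0}^{N_2-1}\Psi\Bigl(\frac{i+U_1}{N_2}\Bigr)
    -\int_0^1\Psi(p)\dd p,
  \end{equation}
  and this has mean zero.

  Suppose $u$ is unimodal. Then so is $F$, because $x(\theta)$ is nondecreasing. On a compact
  subinterval of $D$ where $F$ is monotone, the total variation of $h_u$ is at most
  \[
    \int F|K'''|\dd\theta+\Bigl|\int K''\dd F\Bigr|
    \leq2\int F|K'''|\dd\theta+2\sup h_u\leq Cs,
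  \]
  by integration by parts and Lemma~\ref{lem:envelope}. There are at most two monotone pieces. Any
  jumps where they meet, or at the ends of $D$, have size at most $\sup h_u\leq Cs$. So $h_u$ has
  total variation at most $Cs$ on $\R$.

  Let $\Lambda\geq1$. On $|s\theta|\leq\Lambda$, both the supremum and the variation of $1/q$ are at
  most $C\Lambda^2/s$. Hence $\Psi$ has variation at most $C\Lambda^2$ on the corresponding range of
  $p$. The cells $[i/N_2,(i+1)/N_2]$ inside this range contribute at most $C\Lambda^2/N_2$ to the
  error \eqref{eq:riemann}. The other cells have total length at most $C/\Lambda+2/N_2$, and
  $0\leq\Psi\leq C$ by Lemma~\ref{lem:envelope}. The error is thus at most
  $C(\Lambda^2/N_2+1/\Lambda)$. Take $\Lambda=N_2^{1/3}$.
\end{proof}

\end{document}
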